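# Offline–Online Reinforcement Learning with Few Deployments: Optimal Adaptivity for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline data from an environment with a fixed shift cannot improve the order of online regret in linear mixture Markov decision processes (MDPs). We determine, up to logarithmic factors, how much they reduce the number of *deployments*, that is, rounds of data collection. Let $H$ be the horizon, $d$ the dimension, $\Delta$ the Euclidean shift, and $k$ the number of directions the data leave uncovered. Then $\tilde\Theta(1+\min\{H,d,k+(H\sqrt d\,\Delta)^{2/3}\})$ deployments are necessary and sufficient. With this many, an algorithm that does not know $\Delta$ has regret $\tilde O(dH\sqrt K+\mathrm{poly}(d,H))$ over $K$ episodes. With fewer, every algorithm has linear regret. When the target is a convex combination of known models, $\tilde O(\sqrt H)$ deployments suffice without any offline data, and this is also tight. Both upper bounds follow from a reduction to mistake-bounded prediction. A general converse shows that, for arbitrary prior information, the number of deployments is governed by a Littlestone dimension in Hellinger distance.

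## 1 Introduction

A firm that launches a product can observe many stores in parallel, but can revise its operating policy only occasionally. Each revision needs approval, a rollout, and time for outcomes to arrive. Records from earlier products should shorten this process, even though they describe a different environment.

Zhang and Sinclair (2026) study such transfer in linear mixture MDPs. They ask how the environment shift and the offline behavior policy together determine the value of the data, and they measure that value by regret. Their algorithm improves on $\sqrt K$ regret when the shift is below order $K^{-1/2}$ and the offline sample is larger than $K$. Their lower bound shows that regret of order $dH\sqrt K$ is unavoidable once $\Delta\gtrsim\sqrt{d/K}$. By this measure, any fixed shift eventually makes the data worthless.

Exploration has a second cost. A learner often has to understand one part of an MDP before it can reach the next. Up to logarithms, this can force $\min\{H,d\}$ successive deployments, even with polynomially many episodes in each (Huang et al. 2022). An imperfect model may indicate how to reach distant parts early, and each error found in it may improve its predictions elsewhere. This leads to our question:

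> *How many deployments does optimal online learning need after seeing shifted offline data, and which property of the remaining uncertainty determines that number?*

### 1.1 Our Contributions

**A Reduction to Mistake-Bounded Prediction.** Consider a predictor that proposes a transition kernel and is corrected whenever some row has squared Hellinger error above $\delta$. Suppose it can be corrected at most $\mathrm{mis}(\delta)$ times. Theorem 1 turns it into a learner with regret $\tilde O(dH\sqrt K+\mathrm{poly}(d,H))$ that uses
$$\tilde O\Big(\min_{\delta\ge 1/H}\{H\delta+\mathrm{mis}(\delta)\}\Big)$$
deployments. No reachability assumption is needed. The regret bound holds however misleading the offline data are.

**Sharp Laws for Shift and Coverage.** In the model of Zhang and Sinclair, each uncovered direction costs about one deployment, and the shift costs $(H\sqrt d\,\Delta)^{2/3}$ (Corollary 2). For convex combinations of known models, the cost is $\sqrt{H\kappa}$, where $\kappa$ is the Kullback–Leibler divergence of the true weights from an initial guess (Corollary 3). A uniform guess gives $\kappa\le\log d$. Theorem 3 shows that both laws are tight.

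**A General Converse.** For any set $U$ of plausible parameters, $\mathrm{mis}(\delta)$ can be taken to be a Littlestone dimension of $U$. Theorem 2 shows that the resulting number of deployments is necessary for some MDP assembled from the same transition rows. This characterizes the adaptivity needed to learn with polynomially many episodes.

Our results are statistical. The algorithm is not computationally efficient, and we have not optimized its logarithmic factors or its large additive regret term.

**Paper Organization.** Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds. All proofs are in the appendices.

### 1.2 Related Literature

**Online RL.** Linear mixture MDPs originate with the model ensembles of Modi et al. (2020) and the value-targeted regression of Jia et al. (2020) and Ayoub et al. (2020). Zhou and Gu (2022) attain the optimal leading regret term, which is $dH\sqrt K$ in our normalization. Their algorithm updates its policy after every episode.

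**Offline–Online RL.** Cheung and Lyu (2024), Han et al. (2026) and Wu et al. (2026) study regret under shift in bandits and tabular MDPs. Vijayan et al. (2026) and Chandak et al. (2026) study how the offline design matrix affects regret in linear bandits. Closer to our aim, Wagenmaker et al. (2024) transfer exploration policies from a sufficiently accurate simulator of a low-rank MDP, under a reachability assumption. Ross and Bagnell (2012) reduce model-based RL to online learning when a good exploration distribution is supplied. Our learner must construct that distribution.

**RL with Limited Adaptivity.** Huang et al. (2022) and Qiao and Wang (2023) learn linear MDPs in $O(H)$ deployments under reachability assumptions. Zhang et al. (2022) obtain near-optimal tabular regret with $O(H+\log\log K)$ batches. From the last work we borrow policy elimination and the idea of keeping transitions that are known to small relative error. Our lower bounds adapt the combination-lock arguments of Huang et al. and Zhang et al.

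**Online Prediction.** Our prediction game is a noisy version of those of Angluin (1988) and Littlestone (1988). The predictors we use are classical: Littlestone's optimal algorithm, a relative of the second-order perceptron (Cesa-Bianchi et al. 2005), and entropic projection (Csiszár 1975). Our contribution is the two-way link between their mistakes and deployments.

## 2 Preliminary

**Technical Notation.** For distributions $p,q$, let $D^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2\le 2$. Recall that $D^2\le\|p-q\|_1\le 2D$. For kernels, $D^2(Q,Q')(s,a)$ and $\|Q-Q'\|_1(s,a)$ compare the rows at $(s,a)$. We write $\|x\|_A^2=x^\top Ax$. The notation $\tilde O$ hides powers of $\log(2+dHK(1+B)/\alpha)$, with $B$ and $\alpha$ defined below.

**Offline–Online MDP.** The state and action spaces are finite, but no bound depends on their sizes. The horizon $H$, the initial state and the reward $r(s,a)\in[0,1]$ are known. For a known feature map $\phi$ with values in $\mathbb R^d$, set
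$$P_\theta(s'\mid s,a)=\langle\theta,\phi(s'\mid s,a)\rangle,\qquad \phi_V(s,a)=\sum_{s'}\phi(s'\mid s,a)V(s').$$
Let $\Theta$ be a known compact convex set of vectors of norm at most $B$ for which $P_\theta$ is a transition kernel. The online and offline parameters $\theta^*,\theta^{\rm off}\in\Theta$ satisfy $\|\theta^*-\theta^{\rm off}\|_2\le\Delta$. The learner need not know $\Delta$. We write $P=P_{\theta^*}$.

Following Zhang and Sinclair, we assume $\sum_{s'}|\phi_j(s'\mid s,a)|\le1$ for every coordinate $j$. Thus
$$G:=\max_{s,a}\ \max_{\|V\|_\infty\le1}\|\phi_V(s,a)\|_2\le\sqrt d .$$

**Offline Data and Behavior Policy.** The $M^{\rm off}$ offline trajectories may be collected adaptively. Each offline transition $(s,a,s')$ gives a regression pair $(\phi_{\tilde V}(s,a),\tilde V(s'))$, where $\|\tilde V\|_\infty\le H$ and $\tilde V$ is chosen before $s'$ is seen. Let $G_{\rm off}$ be the resulting design matrix. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\lambda I+G_{\rm off}$, where $\lambda>0$, and let $W_k$ be the span of the first $k$ eigenvectors.

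Let $\theta^0$ be the ridge estimate, projected onto the radius-$B$ ball in the norm of $\lambda I+G_{\rm off}$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/K$,
$$\|\theta^0-\theta^{\rm off}\|_{\lambda I+G_{\rm off}}\le\beta_{\rm off}:=H\sqrt{2\log K+\log\det(I+G_{\rm off}/\lambda)}+\sqrt\lambda B .$$
On this event,
$$\operatorname{dist}(\theta^*-\theta^0,W_k)\le\Delta_k,\qquad \Delta_k:=\Delta+\frac{\beta_{\rm off}}{\sqrt{\lambda_{k+1}}}\ \ (k<d),\qquad\Delta_d:=0.\tag{1}$$

**Deployments and Regret.** In one *deployment*, the learner uses its past observations to choose a distribution $\mu$ over policies and a number of episodes. Each episode independently draws a policy from $\mu$ and reveals its $H$ transitions. Our algorithm mixes deterministic Markov policies. Our lower bounds allow policies that depend on the history of the current episode.

There are $K$ episodes in total. Let $J(\pi)$ be the expected return of $\pi$ under $P$, and let $\pi_n$ be the policy of episode $n$. Then
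$$\mathrm{Regret}(K)=\mathbb E\sum_{n=1}^K\big(\max_\pi J(\pi)-J(\pi_n)\big).$$
The symbols $\mathbb E^\pi$ and $\mathbb E^\mu$ denote expectations over a fresh episode under $P$, with all data-dependent objects held fixed.

## 3 Algorithm Design

The learner extends the certified part of the horizon one block at a time. It plans through certified steps with a lower bound on the true kernel, which prevents errors from multiplying across blocks. Inside the next block, it uses a predicted kernel wherever data are lacking. After a few deployments, it either certifies the block or finds a mistake in the prediction.

Fix a precision $\alpha\in(0,1/16]$. The applications use $\alpha=1/16$. Set
$$\iota=\lceil\log_2(2dHK/\alpha)\rceil,\quad c=2^{-13}\iota^{-2},\quad \rho=\frac{\alpha c}{H},\quad \omega=\frac{2^{10}d^3\iota}{\rho^4},\quad \beta=1+2\log\big(K^2(5dK)^d\big).$$
Let $\mathcal D=\{2,1,\frac12,\dots\}\cap[1/H,2]$ be the set of scales.

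**Predictors.** At each scale $\delta\in\mathcal D$, a *predictor* maps the corrections received so far to a transition kernel $Q$. It may use the offline data in any way, and $Q$ need not be a linear mixture. A *correction* is a triple $(s,a,\bar\theta)$ with $\bar\theta\in\Theta$ such that
$$D^2(Q,P_{\bar\theta})(s,a)>\delta,\qquad\|P_{\bar\theta}-P\|_1(s,a)\le\alpha\delta.\tag{2}$$
Let $\mathrm{mis}(\delta)$ be the supremum of the lengths of sequences of corrections. It depends on $\theta^*$ and is not an input. Note that $\mathrm{mis}(2)=0$.

**Confidence Sets.** The operation $\mathrm{Update}(C,\mu,N)$ deploys $\mu$ for $N$ episodes and keeps one uniformly random transition from each. With $\mathcal L(\theta)$ the sum of $\log P_\theta$ over these transitions, it returns
$$C'=\{\theta\in C:\mathcal L(\theta)\ge\max\nolimits_C\mathcal L-\beta\}.$$
This set is compact and convex. It contains a relative neighborhood in $C$ of a maximizer, so it has the same affine hull as $C$.

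Let $E=\operatorname{span}(\Theta-\Theta)$ have dimension $d_0$. We assume $d_0\ge1$, since otherwise $P$ is known. For each confidence set $C$, fix a simplex of maximal volume in $C$, with vertices $\theta_0^C,\dots,\theta_{d_0}^C$. Put
$$u_i^C=\theta_i^C-\theta_0^C,\qquad S_C=\sum_{i=1}^{d_0}u_i^C(u_i^C)^\top .$$
We regard $S_C$, and the matrices $\Lambda$ below, as positive definite operators on $E$.

**Resolved Transitions and Probes.** Let $P_C^-$ and $P_C^+$ be the entrywise minimum and maximum of $P_\theta$ over $\theta\in C$. A transition is *$C$-resolved* if $P_C^-\ge(1-\rho)P_C^+$ there. Define
$$w_C(s,a)=\max_{\theta\in C}P_\theta(\{s':(s,a,s')\text{ is $C$-unresolved}\}\mid s,a),\qquad v_C=\min\{1,w_C/\rho\}.$$
A pair $(s,a)$ is *$C$-settled* if $v_C(s,a)<1$. When $C$ shrinks, resolved transitions stay resolved, and $w_C$ and $v_C$ decrease. At a settled pair, $P_C^-$ has mass at least $1-2\rho$. Hence
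$$\|P_\theta-P_{\theta'}\|_1(s,a)\le4\rho\qquad\text{for }\theta,\theta'\in C\text{ and $C$-settled }(s,a).\tag{3}$$

Let $X_C(s,a)$ be the set of projections onto $E$ of the vectors $\phi_V(s,a)/\sqrt{w_C(s,a)}$. Here $V$ takes values in $\{-1,0,1\}$ and vanishes on the resolved transitions out of $(s,a)$. If $w_C(s,a)=0$, set $X_C(s,a)=\{0\}$.

**Designs in an Incorrect Model.** Fix a block of steps $h+1,\dots,h+b$ and a confidence set $C^{\rm in}$. Given a substochastic kernel $R$, run $\pi$ using $P^-_{C^{\rm in}}$ for the first $h$ transitions and $R$ afterwards. Missing mass kills the trajectory. For a function $f$ on pairs, let $\langle f\rangle_R^\pi$ be the expectation of $\frac1b\sum_{t=h+1}^{h+b}f(s_t,a_t)$ in this process, where killed terms are zero.

Given also a policy set $\Pi$ and a confidence set $C$, an *experiment* consists of a policy $\pi\in\Pi$ and a selection $\chi(s,a)\in X_C(s,a)$. It outputs $x=\chi(s_t,a_t)$ for a uniformly random step $t$ of the block, or $0$ if the trajectory has been killed. Define
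$$F(\Lambda,n)=\frac1n\max\ \mathbb E\log_2\frac{\det(\Lambda+\sum_{i=1}^nx_ix_i^\top)}{\det\Lambda},\tag{4}$$
where the maximum is over $n$ experiments run independently. This is a calculation in the model and uses no real episodes.

A single optimal design is not enough. A small error in $Q$ can destroy the few trajectories through which the design reaches some direction. We therefore recompute the design repeatedly, halving $n$ each time.

> **Algorithm 1: $\mathrm{Stage}(\Pi,N,C^{\rm in},h,b,Q)$**
>
> Set $C=C^{\rm in}$. Repeat the following *phase* $\iota$ times, then return $C^{\rm out}=C$.
>
> 1. Set $C_0=C$ and $\Lambda_0=S_{C_0}^{-1}/\omega$. Let $R$ equal $P^-_{C_0}$ at $C_0$-settled pairs and $Q$ elsewhere. Throughout the phase, define $F$ using this $R$ and the sets $X_{C_0}$.
> 2. For $j=1,\dots,\iota$, take experiments attaining $F(\Lambda_{j-1},2^{\iota-j})$, and let $\mu_j$ be the uniform mixture of their policies. Set $C_j=\mathrm{Update}(C_{j-1},\mu_j,N)$ and $\Lambda_j=\Lambda_{j-1}+S_{C_j}^{-1}/\omega$.
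> 3. Set $C=C_\iota$.

> **Algorithm 2: $\mathrm{Explore}(\Pi,N)$**
>
> 1. Set $C=\Theta$ and $h=0$. Start a fresh predictor at each scale.
> 2. Cycle through $\delta\in\mathcal D$ until $h=H$:
>    - Let $Q$ be the current prediction at scale $\delta$, and let $b=\min\{H-h,\lceil c/(8\delta)\rceil\}$.
>    - Set $C=\mathrm{Stage}(\Pi,N,C,h,b,Q)$ and pick any $\bar\theta\in C$.
>    - If some $C$-settled pair has $D^2(Q,P_{\bar\theta})(s,a)>\delta$, *reject* and give $(s,a,\bar\theta)$ to the predictor at scale $\delta$. Otherwise *accept* and increase $h$ by $b$.
> 3. Let $\mathcal I(\pi)$ be the expectation, under $\pi$ and $P_C^-$, of $\sum_{t\le H}\sum_{s'}(\phi\phi^\top/P_C^+)(s'\mid s_t,a_t)$. The inner sum is over resolved transitions with $P_C^+>0$. Choose $\mu$ on $\Pi$ with $\mathcal I(\pi)\preceq d\,\mathbb E_{\pi'\sim\mu}\mathcal I(\pi')$ for all $\pi\in\Pi$ (Fact 3).
> 4. Return any $\hat\theta\in\mathrm{Update}(C,\mu,N)$.

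**Policy Elimination.** Once $\hat\theta$ is accurate, returns are almost linear in $\theta^*-\hat\theta$. We then use elimination for misspecified linear bandits, as in Lattimore et al. (2020). Let $\Gamma=c_1\iota^{11}d^6H^7\alpha^{-4}$, where $c_1$ is the absolute constant from Lemma 5.

> **Algorithm 3: Certify-or-Correct**
>
> Let $\Pi_1$ contain all deterministic Markov policies. For epochs $i=1,2,\dots$, until the $K$ episodes are used:
>
> 1. Set $\epsilon_i=2^{-i}H$, $N_i=\lceil68\sqrt dH^2\Gamma/\epsilon_i\rceil$ and $\hat\theta=\mathrm{Explore}(\Pi_i,N_i)$.
> 2. Let $\hat J(\pi)$ and $\hat V^\pi_t$ be the returns and value functions under $P_{\hat\theta}$. Let $g(\pi)$ be the expectation of $\sum_t\phi_{\hat V^\pi_{t+1}}(s_t,a_t)$ under $\pi$ and $P_{\hat\theta}$.
> 3. Choose $\mu$ on $\Pi_i$ so that $\Sigma=\mathbb E_\mu gg^\top$ satisfies $\|g(\pi)\|_{\Sigma^{-1}}^2\le d$ on $\Pi_i$. The inverse is taken on the span of these vectors (Fact 3).
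> 4. Deploy $\mu$ for $n_i=\lceil36\iota d^2H^2/\epsilon_i^2\rceil$ episodes, with policies $\pi_l$ and returns $Y_l$. Set
> $$\tilde J(\pi)=\hat J(\pi)+g(\pi)^\top\Sigma^{-1}\frac1{n_i}\sum_lg(\pi_l)\big(Y_l-\hat J(\pi_l)\big).$$
> 5. Set $\Pi_{i+1}=\{\pi\in\Pi_i:\tilde J(\pi)\ge\max_{\Pi_i}\tilde J-2\epsilon_i\}$.

If an update finds zero likelihood throughout $C$, the algorithm finishes with one arbitrary deployment. This can happen only after $\theta^*$ has left $C$.

## 4 Deployment Upper Bound and the Value of Offline Data

### 4.1 Deployment Upper Bound

**Theorem 1.** *For every predictor and every $\theta^*\in\Theta$, Algorithm 3 satisfies*
$$\mathrm{Regret}(K)=\tilde O\big(dH\sqrt K+d^7H^{10}\alpha^{-4}\big).$$
*With probability at least $1-1/K$, its number of deployments is*
$$O\Big(\iota^6\min_{\delta\in\mathcal D}\{H\delta+\mathrm{mis}(\delta)\}\Big).$$
*Both statements hold conditionally on the offline data.*

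The leading regret term matches the lower bound of Zhang and Sinclair (2026, Theorem 2) for $\Delta\gtrsim\sqrt{d/K}$. We do not pursue the smaller regret available below that threshold.

Suppose next that the prior information is a nonempty set $U\subseteq\Theta$ containing $\theta^*$. It need not be convex.

**Definition 1.** A *$(\delta,\alpha)$-tree* for $U$ is a complete binary tree with the following labels.

- Each internal node carries a pair $(s,a)$. Its two outgoing edges carry parameters $\bar\theta_0,\bar\theta_1\in\Theta$ with $D^2(P_{\bar\theta_0},P_{\bar\theta_1})(s,a)>\delta$.
- Each leaf carries some $\theta\in U$. For every edge on the path to that leaf, with label $\bar\theta$ and parent label $(s,a)$, we have $\|P_\theta-P_{\bar\theta}\|_1(s,a)\le\alpha\delta$.

Let $\dim_\alpha(U,\delta)$ be the largest depth of such a tree, and set
$$L_\alpha^*(U)=\min_{\delta\in\mathcal D}\{H\delta+\dim_\alpha(U,\delta)\}.$$

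The dimension is finite, because distinct leaves carry uniformly separated points of the compact set $\Theta$.

**Corollary 1.** *If $\theta^*\in U$, there is a predictor depending only on the model and $U$ with $\mathrm{mis}(\delta)\le\dim_\alpha(U,\delta)$. Hence $\tilde O(L^*_\alpha(U))$ deployments suffice for the regret in Theorem 1.*

### 4.2 When Do Offline Data Save Deployments

**Corollary 2 (Shift and coverage).** *Let $\alpha=1/16$. There is a predictor that does not use $\Delta$ for which, with probability at least $1-2/K$, Algorithm 3 uses*
$$\tilde O\Big(1+\min\Big\{H,\ \min_{0\le k\le d}\big[k+(HG\Delta_k)^{2/3}\big]\Big\}\Big)$$
*deployments, where $\Delta_k$ is defined in (1).*

The exponent has a simple explanation. Each correction at scale $\delta$ uses up about $\delta^2/G^2$ of the squared distance $\Delta^2$. Balancing the resulting $G^2\Delta^2/\delta^2$ corrections against $H\delta$ accepted blocks gives $(HG\Delta)^{2/3}$.

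**Case 1: Full Coverage.** Suppose $\lambda_1\ge\tau M^{\rm off}$, which is the coverage condition of Zhang and Sinclair. Then $M^{\rm off}\ge\beta_{\rm off}^2/(\tau\Delta^2)$ trajectories give $\tilde O(1+(HG\Delta)^{2/3})$ deployments. This sample size depends on $K$ only logarithmically, and $\Delta$ need not vanish as $K$ grows. For example, when $d=H$, the count falls from order $H$ to order $1+H\Delta^{2/3}$.

**Case 2: Partial Coverage.** Suppose the behavior policy misses $k$ directions and covers the others well. The minimum eigenvalue then indicates no useful coverage. Nevertheless, the missing directions cost only $\tilde O(k)$ extra deployments.

### 4.3 Ensembles of Known Models

An *ensemble* is a linear mixture MDP in which every $\phi_j$ is a transition kernel and $\Theta$ is the probability simplex. For instance, a new product may behave like an unknown blend of $d$ existing ones.

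**Corollary 3.** *Consider an ensemble and let $\alpha=1/16$. Let $\theta^0$ be any initial weight vector, and let $\kappa=\mathrm{KL}(\theta^*\|\theta^0)$. There is a predictor that does not use $\kappa$ for which Algorithm 3 uses $\tilde O(1+\sqrt{H\kappa})$ deployments with probability at least $1-1/K$. With uniform $\theta^0$ and no offline data, the count is $\tilde O(\sqrt H)$.*

## 5 Deployment Lower Bound

The dimension in Definition 1 describes the unknown transition rows, but not how they are connected. If every pair can be reached at once, exploration may be easy despite a large dimension. A general converse must therefore take the worst case over connections.

A *rewiring* of $\phi$ is a feature map on new finite state and action spaces in which each row is one of two kinds:

- a row of $\phi$ with its next states renamed injectively;
- a known deterministic transition, with feature $\sum_{s'}\phi(s'\mid s,a)$ for some $(s,a)$.

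A rewiring keeps $d$, $\Theta$ and the feature normalization. It cannot increase $\dim_\alpha(U,\delta)$. So the bound in Corollary 1 holds for every rewiring and every reward.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $\phi,\Theta,U,H,K$ and $\alpha\le1/(16HK)$. There are a rewiring with two actions and a known reward such that every learner using at most*
$$c_0L_\alpha^*(U)/\log^2(2HK)$$
*deployments has regret at least $HK/8$ for some $\theta^*\in U$.*

For a given $\alpha$, this bound concerns $K\le1/(16H\alpha)$, whereas Corollary 1 is useful for $K\ge\mathrm{poly}(d,H,1/\alpha)$. The two therefore match up to a polynomial change in $K$. Precisely, a family of problems can be learned under all rewirings with polynomially many episodes and $\tilde O(L)$ deployments if and only if $L_\alpha^*(U)=\tilde O(L)$ for some inverse-polynomial $\alpha$. Here "learned" means regret below $HK/8$.

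For the two concrete laws, the lower bounds hold for every $K$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for all $H,K\ge1$ and $d\ge2$.*

*(a) Let $0\le k<d$, $\Delta\ge0$ and $B\ge\sqrt2$. There are a linear mixture model, a known $\theta^0\in\Theta$ and a known $k$-dimensional subspace $W$ such that every learner using at most*
$$c_0\min\{H,\ d,\ k+(H\sqrt d\,\Delta)^{2/3}\}/\log(2K)$$
*deployments has regret at least $HK/8$ for some $\theta^*$ with $\operatorname{dist}(\theta^*-\theta^0,W)\le\Delta$.*

*(b) Let $\kappa>0$. There are an ensemble of $d$ models and known weights $\theta^0$ such that every learner using at most*
$$c_0\min\{d,\sqrt{H\min\{\kappa,1\}}\}/\log(2K)$$
*deployments has regret at least $HK/8$ for some $\theta^*$ with $\mathrm{KL}(\theta^*\|\theta^0)\le\kappa$.*

Part (a) describes offline data that identify $\theta^{\rm off}$ exactly on $W^\perp$ and say nothing about its component in $W$. For $k=0$, we can take $\theta^{\rm off}=\theta^0$, so the bound holds for every offline sample size and every behavior policy. Part (b) matches Corollary 3 up to logarithms when $d\ge\sqrt H$ and $\kappa\le\log d$.

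## 6 Conclusions

Shifted offline data keep a quantifiable value after their effect on the order of regret has disappeared. They reduce the number of times the model must be corrected, and this number controls how many deployments are needed. The geometry of the uncertainty matters: Euclidean shift gives the horizon exponent $2/3$, and uncertainty about mixture weights gives $1/2$.

Three questions remain open. Can the designs in (4) be replaced by efficiently computable ones? How far can the additive regret term be reduced? Does the same characterization hold for low-rank MDPs, whose kernels do not form a finite-dimensional convex family?

## Appendix A: Proofs

### A.1 Proofs in Section 4.1

We may assume $N\le K$ in Lemmas 1–5, since a longer deployment is never completed. Write
$$D_\theta^2(s,a)=D^2(P_\theta,P)(s,a),\qquad\eta=6H\beta/N,\qquad\zeta=34d^2\omega\eta .$$
We use $(1-\rho)^{-H}\le2$ throughout. The first lemma is the usual likelihood argument (see van de Geer 2000), with a cover adapted to convex families.

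**Lemma 1.** *Suppose $\theta^*\in C$. With probability at least $1-K^{-2}$, the set $C'=\mathrm{Update}(C,\mu,N)$ contains $\theta^*$, and*
$$\mathbb E^\mu\sum_{t\le H}D_\theta^2(s_t,a_t)\le\eta\qquad\text{for all }\theta\in C'.$$

*Proof.* Let $\gamma=1/(2K)$, and use the coordinates of Fact 2 for $\Theta$. In these coordinates, $[0,1/d]^{d_0}\subseteq\Theta\subseteq[-1,1]^{d_0}$. Let $\mathcal N$ be the points of $\Theta$ on the grid of spacing $\gamma/d$, so $|\mathcal N|\le(5dK)^d$.

For each $\theta\in\Theta$, the set $(1-\gamma)\theta+\gamma\Theta$ contains a cube of side $\gamma/d$, and hence a point $\theta'\in\mathcal N$. Then $P_{\theta'}\ge(1-\gamma)P_\theta$. This gives $\mathcal L(\theta')\ge\mathcal L(\theta)-1$ and $D^2(P_\theta,P_{\theta'})\le1/N$ at every pair.

Put $\bar D^2(\theta)=H^{-1}\mathbb E^\mu\sum_tD_\theta^2(s_t,a_t)$. By independence,
$$\mathbb E\,e^{(\mathcal L(\theta')-\mathcal L(\theta^*))/2}=(1-\bar D^2(\theta')/2)^N\le e^{-N\bar D^2(\theta')/2}.$$
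By Markov's inequality and a union bound, with probability at least $1-K^{-2}$,
$$\mathcal L(\theta')-\mathcal L(\theta^*)+N\bar D^2(\theta')\le\beta-1\qquad\text{for all }\theta'\in\mathcal N .$$
Thus $\mathcal L\le\mathcal L(\theta^*)+\beta$ on $\Theta$, so $\theta^*\in C'$. If $\theta\in C'$, then $\mathcal L(\theta')\ge\mathcal L(\theta^*)-\beta-1$, so $\bar D^2(\theta')\le2\beta/N$. The triangle inequality gives $\bar D^2(\theta)\le(4\beta+2)/N\le6\beta/N$. ∎

Call an update *good* if the conclusion of Lemma 1 holds. Define $\Psi_C=\sum_{i=0}^{d_0}D^2_{\theta_i^C}$, so that $\Psi_C\le4d$. After a good update,
$$\mathbb E^\mu\sum_t\Psi_{C'}(s_t,a_t)\le2d\eta.\tag{5}$$

**Lemma 2.** *Let $\theta^*\in C'\subseteq C$. At every pair $(s,a)$:*

*(i) $\|x\|_{S_{C'}}^2\le8d\,\Psi_{C'}$ for all $x\in X_C(s,a)$;*

*(ii) $w_{C'}\le\frac2\rho\sqrt{w_C}\sum_{i=1}^{d_0}\max_{x\in X_C(s,a)}\langle u_i^{C'},x\rangle$;*

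*(iii) $v_{C'}\le32d^2\rho^{-3}\Psi_{C'}$.*

*Proof.* For $\theta\in C$, Cauchy–Schwarz bounds the sum of $|P_\theta-P|$ over $C$-unresolved transitions by $2D_\theta\sqrt{w_C}$. Thus $|\langle\theta-\theta^*,x\rangle|\le2D_\theta$. Writing $D_i$ for $D_{\theta_i^{C'}}$, we get
$$|\langle u_i^{C'},x\rangle|\le2(D_i+D_0).\tag{6}$$
Squaring and summing proves (i).

A $C'$-unresolved transition is also $C$-unresolved. By Fact 2, it satisfies
$$\rho P_{C'}^+\le P_{C'}^+-P_{C'}^-\le2\sum_i|\langle u_i^{C'},\phi\rangle|.$$
Sum over these transitions. For each $i$, take $V$ to be the sign of $\langle u_i^{C'},\phi\rangle$ on the $C$-unresolved transitions. This proves (ii).

Finally, (ii) and (6) with $C=C'$ give $\sqrt{w_{C'}}\le4\rho^{-1}\sum_i(D_i+D_0)$. Hence $w_{C'}\le32d^2\rho^{-2}\Psi_{C'}$, which proves (iii). ∎

The next lemma explains the halving schedule. It is deterministic, so $\Lambda'$ may depend on the outcome of a deployment.

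**Lemma 3.** *Let $x$ be the output of a uniformly chosen one of $n$ experiments attaining $F(\Lambda,n)$. For every $\Lambda'\succeq\Lambda$,*
$$F(\Lambda',n)\le F(\Lambda,2n)+\tfrac12\,\mathbb E\log_2\big(1+\|x\|^2_{\Lambda'^{-1}}\big).$$

*Proof.* For $A\succeq0$, let
$$\psi(\Lambda,A)=\log_2\frac{\det(\Lambda+A)}{\det\Lambda}=\log_2\det(I+A^{1/2}\Lambda^{-1}A^{1/2}).$$
This is nonincreasing in $\Lambda$ and satisfies $\psi(\Lambda,A+A')=\psi(\Lambda,A)+\psi(\Lambda+A,A')$. It is therefore nondecreasing and subadditive in $A$.

Let $A=\sum_ix_ix_i^\top$ and $A'$ be generated independently by the experiments attaining $F(\Lambda,n)$ and $F(\Lambda',n)$. Then
$$\begin{aligned}\psi(\Lambda,A+A')&\ge\psi(\Lambda,A)+\psi(\Lambda'+A,A')\\&=\psi(\Lambda,A)+\psi(\Lambda',A+A')-\psi(\Lambda',A)\\&\ge\psi(\Lambda,A)+\psi(\Lambda',A')-\sum_i\log_2(1+\|x_i\|_{\Lambda'^{-1}}^2).\end{aligned}$$
The expectation of the left side is at most $2nF(\Lambda,2n)$. Take expectations, use $F(\Lambda,n)\ge F(\Lambda',n)$, and divide by $2n$. ∎

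We measure how well the first $h$ steps are certified by
$$Z_C(h)=\max_{\pi\in\Pi}\ \mathbb E^\pi\max_{t\le h}\ \max\big\{v_C(s_t,a_t),\ \mathbf 1[(s_t,a_t,s_{t+1})\text{ is $C$-unresolved}]\big\},$$
with $Z_C(0)=0$. This quantity decreases when $C$ shrinks.

**Lemma 4.** *Run a stage with $\theta^*\in C^{\rm in}$, $h+b\le H$ and $b\le\lceil c/(8\delta)\rceil$. Suppose all its updates are good, and $D^2(Q,P)\le4\delta$ at every $C^{\rm out}$-settled pair. Then*
$$Z_{C^{\rm out}}(h+b)\le Z_{C^{\rm in}}(h)+68\,b\,\iota\zeta .$$

*Proof.* Nothing is assumed about $Q$ at pairs that remain unsettled. We therefore use an auxiliary kernel $P^\circ$, equal to $P$ at $C^{\rm out}$-settled pairs and to $Q$ elsewhere. Fix one phase and write
$$v=v_{C_0},\qquad v'=v_{C_\iota},\qquad e=\max_{\pi\in\Pi}\langle v\rangle^\pi_{P^\circ},\qquad e'=\max_{\pi\in\Pi}\langle v'\rangle^\pi_{P^\circ}.$$
Steps 1–3 show that $e'\le e/2+8\iota\zeta$.

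**Step 1: Comparing $R$ with $P^\circ$.** Let $\tilde R$ equal $P$ at $C_0$-settled pairs and $Q$ elsewhere. Then $R\le\tilde R$. The kernels $\tilde R$ and $P^\circ$ differ only at pairs that are $C_0$-unsettled and $C^{\rm out}$-settled. Thus $D^2(\tilde R,P^\circ)\le4\delta v$ everywhere.

If $b\ge2$, then $4\delta b\le c$. If $b=1$, block averages do not depend on the kernel inside the block. Apply Fact 1 conditionally on the state at the start of the block. For all $\pi\in\Pi$ and all $f$ with values in $[0,1]$,
$$\langle f\rangle_R^\pi\le\langle f\rangle_{\tilde R}^\pi\le2\langle f\rangle_{P^\circ}^\pi+20ce,\qquad\text{so}\qquad\langle v\rangle_R^\pi\le\langle v\rangle^\pi_{\tilde R}\le3e.\tag{7}$$
In the other direction, Fact 1 gives $\langle f\rangle^\pi_{P^\circ}\le2\langle f\rangle^\pi_{\tilde R}+60ce$.

Let $R_0$ be $\tilde R$ with the $C_0$-unresolved transitions out of $C_0$-settled pairs deleted. Each row loses mass at most $\rho v$, and $R_0\le R/(1-\rho)$. Splitting at the first deleted transition gives
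$$\langle f\rangle^\pi_{\tilde R}\le\langle f+b\rho v\rangle^\pi_{R_0}\le2\langle f\rangle_R^\pi+6ce.$$
Consequently,
$$\langle f\rangle^\pi_{P^\circ}\le4\langle f\rangle_R^\pi+72ce.\tag{8}$$

**Step 2: The information left after a phase.** Define
$$f_j(s,a)=\max_{x\in X_{C_0}(s,a)}\log_2(1+\|x\|^2_{\Lambda_j^{-1}}).$$
Since $\Lambda_j^{-1}\preceq\omega S_{C_j}$, Lemma 2(i) gives $\|x\|^2_{\Lambda_j^{-1}}\le8d\omega\Psi_{C_j}\le32d^2\omega$. Our constants satisfy
$$1+32d^2\omega\le2^{68}\iota^9(dH/\alpha)^5\le2^{32\iota},$$
because $\iota\ge5$. Hence $f_j\le32\iota$ and $f_j\le16d\omega\Psi_{C_j}$.

Replacing the prefix kernel $P^-_{C^{\rm in}}$ by $P$ can only increase $\langle f_j\rangle_{P^\circ}^{\mu_j}$. The resulting process agrees with the true one until it visits a $C^{\rm out}$-unsettled pair in the block. At such a pair, $v_{C_j}=1$. By Lemma 2(iii) and (5),
$$\langle f_j\rangle^{\mu_j}_{P^\circ}\le\mathbb E^{\mu_j}\sum_t(f_j+32\iota\,v_{C_j})(s_t,a_t)\le17d\omega\cdot2d\eta=\zeta .$$
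Applying (7) to $f_j/(32\iota)$ gives $\langle f_j\rangle_R^{\mu_j}\le2\zeta+640c\iota e$. Lemma 3 then yields
$$F(\Lambda_j,2^{\iota-j})\le F(\Lambda_{j-1},2^{\iota-j+1})+\zeta+320c\iota e .$$
Initially, $F(\Lambda_0,2^\iota)\le2^{-\iota}d\log_2(1+2^\iota\cdot32d^2\omega)\le33d\iota/N\le\zeta$. Summing over $j$,
$$\max_{\pi\in\Pi}\langle f_\iota\rangle_R^\pi=F(\Lambda_\iota,1)\le2\iota\zeta+320c\iota^2e.\tag{9}$$

**Step 3: Contraction.** The vertices of the simplex for $C_\iota$ lie in every $C_j$. By Fact 2, $\|u_i^{C_\iota}\|_{\Lambda_\iota}^2\le4d(\iota+1)/\omega\le8d\iota/\omega$. Let $y(s,a)=\max_{x\in X_{C_0}(s,a)}\|x\|_{\Lambda_\iota^{-1}}$. Lemma 2(ii) and $w_{C_0}\le v$ give
$$v'\le\frac{2d}{\rho^2}\sqrt{\frac{8d\iota}{\omega}}\,\sqrt v\,y=\frac{\sqrt v\,y}{\sqrt{32}}\le\frac v{128}+y^2 .$$
Also $v'\le1$, and $\min\{1,y^2\}\le\log_2(1+y^2)$. Thus $v'\le v/128+f_\iota$. By (7), (8) and (9),
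$$e'\le\Big(\frac{12}{128}+1280c\iota^2+72c\Big)e+8\iota\zeta\le\frac e2+8\iota\zeta .$$
The kernel $P^\circ$ is the same in all phases. After $\iota$ phases, therefore,
$$\max_{\pi\in\Pi}\langle v_{C^{\rm out}}\rangle^\pi_{P^\circ}\le2^{-\iota}+16\iota\zeta\le17\iota\zeta.\tag{10}$$

**Step 4: Returning to the true kernel.** If one of the first $h$ transitions is $C^{\rm in}$-unresolved, the variable defining $Z_{C^{\rm in}}(h)$ already equals $1$. Otherwise, extending the maximum to the block adds at most
$$\sum_{t=h+1}^{h+b}\mathbf 1[\text{all earlier pairs of the block are settled}]\Big(v_{C^{\rm out}}(s_t,a_t)+\mathbf 1[\text{transition $t$ is unresolved}]\Big),$$
where "settled" and "unresolved" refer to $C^{\rm out}$. Given the history through $(s_t,a_t)$, the last factor has mean at most $2v_{C^{\rm out}}(s_t,a_t)$.

A $C^{\rm in}$-resolved prefix is at most twice as likely under $P$ as under $P^-_{C^{\rm in}}$. Moreover, $P=P^\circ$ at settled pairs. The expected addition is thus at most $4b\langle v_{C^{\rm out}}\rangle^\pi_{P^\circ}$, and (10) completes the proof. ∎

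**Lemma 5.** *$\mathrm{Explore}(\Pi,N)$ always uses $O(\iota^3H)$ deployments. If all its updates are good, it uses $O(\iota^5\min_{\delta\in\mathcal D}\{H\delta+\mathrm{mis}(\delta)\})$ deployments, and for a suitable absolute constant $c_1$,*
$$\max_{\pi\in\Pi}\mathbb E^\pi\sum_tD^2_{\hat\theta}(s_t,a_t)\le\Gamma/N .$$

*Proof.* One cycle through $\mathcal D$ uses at most $\iota^3$ deployments. Scale $2$ always accepts, so there are at most $H$ cycles.

Suppose the updates are good. By (3), $\|P_{\bar\theta}-P\|_1\le4\rho\le\alpha\delta$ at settled pairs. Every rejection is therefore a correction in the sense of (2). So scale $\delta$ rejects at most $\mathrm{mis}(\delta)$ times, and it accepts at most $1+8H\delta/c$ times. This bounds the number of cycles and proves the deployment bound.

At an acceptance, $D(Q,P)\le\sqrt\delta+\sqrt{\alpha\delta}\le2\sqrt\delta$ at all settled pairs, so Lemma 4 applies. Rejections only shrink $C$. At step 3 of Algorithm 2, we therefore have $Z:=Z_C(H)\le68H\iota\zeta$.

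Let $u=\hat\theta-\theta^*$. At a resolved transition with $P_C^+>0$,
$$\frac{\langle u,\phi\rangle^2}{4P_C^+}\le\big(\sqrt{P_{\hat\theta}}-\sqrt P\big)^2\le\frac{\langle u,\phi\rangle^2}{2P_C^+}.$$
Since $P_C^-\le P$, the last good update gives $\mathbb E_{\pi'\sim\mu}u^\top\mathcal I(\pi')u\le4\eta$. Hence $u^\top\mathcal I(\pi)u\le4d\eta$ for every $\pi\in\Pi$.

Now split $\mathbb E^\pi\sum_tD_{\hat\theta}^2(s_t,a_t)$ into three parts.

- Episodes containing an unresolved transition contribute at most $2HZ$.
- The unresolved terms of $D^2_{\hat\theta}$ sum to at most $2w_C\le2v_C$ at each pair, and so contribute at most $2HZ$.
- The resolved terms on fully resolved episodes contribute at most $2\cdot\frac12u^\top\mathcal I(\pi)u\le4d\eta$.

The total is $O(H^2\iota\zeta)=O(\iota^{11}d^6H^7\alpha^{-4}/N)$. ∎

**Lemma 6.** *If $\mathbb E^\pi\sum_tD^2_{\hat\theta}(s_t,a_t)\le\eta_1$, then*
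$$|J(\pi)-\hat J(\pi)-\langle\theta^*-\hat\theta,g(\pi)\rangle|\le17H^2\eta_1 .$$

*Proof.* Let $p$ and $\hat p$ be the trajectory laws of $\pi$ under $P$ and $P_{\hat\theta}$. Put
$$f=\sum_t\langle\theta^*-\hat\theta,\phi_{\hat V_{t+1}^\pi}(s_t,a_t)\rangle.$$
Telescoping the Bellman equations gives $\mathbb E_pf=J(\pi)-\hat J(\pi)$. By definition, $\mathbb E_{\hat p}f=\langle\theta^*-\hat\theta,g(\pi)\rangle$.

Each summand has absolute value at most $H\min\{1,D_{\hat\theta}(s_t,a_t)\}$. Thus $|f|\le H^2$ and $\mathbb E_pf^2\le H^3\eta_1$. Fact 1 gives $D^2(p,\hat p)\le10\eta_1$. Finally,
$$|p-\hat p|\le2\sqrt p\,|\sqrt p-\sqrt{\hat p}|+(\sqrt p-\sqrt{\hat p})^2,$$
so Cauchy–Schwarz gives $|\mathbb E_pf-\mathbb E_{\hat p}f|\le2\sqrt{10}H^{3/2}\eta_1+10H^2\eta_1$. ∎

**Proof of Theorem 1.** Consider a completed epoch $i$ whose updates are good. By Lemmas 5 and 6, on $\Pi_i$,
$$J(\pi)-\hat J(\pi)=\langle\theta^*-\hat\theta,g(\pi)\rangle+\xi(\pi),\qquad|\xi(\pi)|\le\bar\xi:=\frac{\epsilon_i}{4\sqrt d}.$$
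Cauchy–Schwarz gives $\|\Sigma^{-1/2}\mathbb E_\mu[g\xi]\|_2\le\bar\xi$. So the bias of $\tilde J(\pi)$ is at most $(1+\sqrt d)\bar\xi\le\epsilon_i/2$.

The vectors $\Sigma^{-1/2}g(\pi_l)(Y_l-\hat J(\pi_l))$ are independent and have norm at most $H\sqrt d$. The expected distance of their average from its mean is at most $H\sqrt{d/n_i}$. By McDiarmid's inequality, with probability at least $1-K^{-2}$ this distance is at most $H\sqrt{d/n_i}\,(1+2\sqrt{\log K})$. Multiplying by $\|g(\pi)\|_{\Sigma^{-1}}\le\sqrt d$ gives an error of at most $\epsilon_i/2$. Thus $|\tilde J-J|\le\epsilon_i$ on $\Pi_i$.

There are at most $K$ deployments. With probability at least $1-1/K$, all completed updates are good and all these concentration events hold. The complement adds at most $H$ to the regret.

On this event, an optimal policy is never eliminated. By induction, every policy in $\Pi_i$ is $8\epsilon_i$-optimal. The regret of epoch $i$, complete or not, is therefore at most
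$$8\epsilon_i\big(O(\iota^3H)N_i+\min\{n_i,K\}\big)\le\tilde O(\sqrt dH^3\Gamma)+8\epsilon_i\sqrt{n_iK}=\tilde O\big(d^7H^{10}\alpha^{-4}+dH\sqrt K\big).$$
Since $n_i\ge4^i$, there are at most $\iota$ epochs. Summing this bound and the deployment bound of Lemma 5 proves the theorem. ∎

**Proof of Corollary 1.** We use Littlestone's argument. Keep the set $U'\subseteq U$ of parameters that agree with all past corrections to within $\alpha\delta$ in $\ell_1$. It always contains $\theta^*$. Give the empty set dimension $-1$. At each pair $(s,a)$, predict the row of a parameter $\bar\theta\in\Theta$ that maximizes the dimension of
$$\{\theta\in U':\|P_\theta-P_{\bar\theta}\|_1(s,a)\le\alpha\delta\}.$$
Suppose a correction leaves the dimension of $U'$ unchanged. Then the sets belonging to the prediction and to the correction both have that dimension. By (2), their trees can be joined under a root labeled $(s,a)$. This gives a deeper tree for $U'$, a contradiction. So each correction lowers the dimension, which stays nonnegative. ∎

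### A.2 Proofs in Sections 4.2 and 4.3

**Proof of Corollary 2.** Work on the event (1). At scale $\delta$, set
$$k=\min\{d,\lfloor H\delta\rfloor\},\qquad\sigma=\delta/2,\qquad\Sigma_0=(\sigma/G)^2I+4B^2\operatorname{Proj}_{W_k}.$$
The predictor converts each correction into a regression pair $(x_t,y_t)$, as described below. It keeps the minimizer $\vartheta_t$ of
$$\Phi_t(\theta)=\|\theta-\theta^0\|^2_{\Sigma_0^{-1}}+\sigma^{-2}\sum_{i\le t}(y_i-\langle x_i,\theta\rangle)^2 .$$
Each row of $Q$ is a probability vector nearest in $\ell_1$ to the possibly signed row of $P_{\vartheta_t}$.

If the $t$-th correction is $(s,a,\bar\theta)$, then
$$\delta<\|Q-P_{\bar\theta}\|_1(s,a)\le2\|P_{\vartheta_{t-1}}-P_{\bar\theta}\|_1(s,a).$$
Let $V$ be the sign of the row $(P_{\bar\theta}-P_{\vartheta_{t-1}})(\cdot\mid s,a)$. Set $x_t=\phi_V(s,a)$ and $y_t=\langle x_t,\bar\theta\rangle$. Then
$$\|x_t\|_2\le G,\qquad y_t-\langle x_t,\vartheta_{t-1}\rangle>\sigma,\qquad|y_t-\langle x_t,\theta^*\rangle|\le\sigma/8 .$$

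Suppose there are $T\ge1$ corrections. Let $X$ have rows $x_t^\top$, and let $\gamma_t$ be as in Fact 4. Then
$$\sum_{t\le T}\frac1{\gamma_t}\le\min\Phi_T\le\Phi_T(\theta^*)\le\frac{G^2\Delta_k^2}{\sigma^2}+1+\frac T{64}.\tag{11}$$
Subadditivity of $A\mapsto\log\det(I+A)$, Hadamard's inequality and $\dim W_k=k$ give
$$\prod_t\gamma_t\le\det\Big(I+\frac{XX^\top}{G^2}\Big)\det\Big(I+\frac{4B^2X\operatorname{Proj}_{W_k}X^\top}{\sigma^2}\Big)\le2^T\Big(1+\frac{4TB^2G^2}{\sigma^2}\Big)^k .$$
If $T<k\log_2(1+4TB^2G^2/\sigma^2)$, then $T=\tilde O(k)$. Otherwise $\prod_t\gamma_t\le4^T$, and the AM–GM inequality gives $\sum_t1/\gamma_t\ge T/4$. Combining this with (11),
$$\mathrm{mis}(\delta)\le\tilde O(H\delta)+18G^2\Delta_k^2/\delta^2+5 .$$

Fix any $k_0\le d$ and let $L=1+k_0+(HG\Delta_{k_0})^{2/3}$. If $L\le H$, choose $\delta\in\mathcal D$ with $L\le H\delta<2L$. Then $k\ge k_0$, so $\Delta_k\le\Delta_{k_0}$ and $G^2\Delta_k^2/\delta^2\le L$. Thus $H\delta+\mathrm{mis}(\delta)=\tilde O(L)$. The scale $\delta=2$ always gives $2H$. Now apply Theorem 1. ∎

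**Proof of Corollary 3.** We may assume $\kappa<\infty$. Start from $\vartheta_0=\theta^0$ and predict $P_{\vartheta_t}$. After a correction $(s,a,\bar\theta)$, let $\vartheta_t$ minimize $\mathrm{KL}(\cdot\|\vartheta_{t-1})$ over the closed convex set
$$\{\theta\in\Theta:\|P_\theta-P_{\bar\theta}\|_1(s,a)\le\delta/16\}.$$
This set contains $\theta^*$. The Pythagorean inequality for such projections (Csiszár 1975) states that
$$\mathrm{KL}(\theta^*\|\vartheta_{t-1})\ge\mathrm{KL}(\theta^*\|\vartheta_t)+\mathrm{KL}(\vartheta_t\|\vartheta_{t-1}).$$
The map $\theta\mapsto P_\theta(\cdot\mid s,a)$ applies a Markov kernel to $\theta$. Data processing and $\mathrm{KL}\ge D^2$ therefore give
$$\mathrm{KL}(\vartheta_t\|\vartheta_{t-1})\ge D^2(P_{\vartheta_t},P_{\vartheta_{t-1}})(s,a)\ge(\sqrt\delta-\sqrt\delta/4)^2\ge\delta/2 .$$
So $\mathrm{mis}(\delta)\le2\kappa/\delta$. Let $L=1+\sqrt{H\kappa}$. In Theorem 1, take $L\le H\delta<2L$ if $L\le H$, and $\delta=2$ otherwise. ∎

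### A.3 Proofs in Section 5

A *lock* with password $z\in\{0,1\}^q$ is an environment in which each episode meets levels $1,\dots,q$ in order. At level $i$ the episode commits to a bit. It passes if the bit equals $z_i$, and otherwise never reaches a later level. Until it commits at level $i$, everything it observes is generated from $z_1,\dots,z_{i-1}$, its own actions and independent noise. Reward is available only after level $q$ is passed.

**Lemma 7.** *Let $z$ be uniform and independent of the learner's initial information. Let $m=\lceil\log_2(8K)\rceil$. If the learner uses at most $q/m$ deployments, the probability that some episode passes level $q$ is at most $1/8$.*

*Proof.* Modify the process so that an episode in deployment $\ell$ is cut off when it passes level $\ell m$. The observations before deployment $\ell$ then depend on $z$ only through its first $(\ell-1)m$ bits. Given these observations and bits, the next $m$ bits are uniform.

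An episode's policy does not see the other episodes of its deployment. So each episode is cut off with conditional probability at most $2^{-m}$. The expected number of cuts is at most $K2^{-m}\le1/8$. The two processes agree until the first cut, and no episode passes level $q$ without a cut. ∎

**Proof of Theorem 2.** Write $L^*=L_\alpha^*(U)\le2H$. Every learner uses at least one deployment, so for small $c_0$ we may assume $L^*\ge4$. Choose $\delta\in\mathcal D$ with $L^*/4<H\delta\le L^*/2$. Then $\delta\le1$ and $\dim_\alpha(U,\delta)\ge L^*-H\delta\ge H\delta$. Set
$$n=\lceil2\delta^{-1}\log(16HK)\rceil,\qquad q=\Big\lfloor\frac H{2(n+1)}\Big\rfloor\le H\delta .$$
Take a $(\delta,\alpha)$-tree of depth $q$, and let $\theta_z\in U$ label leaf $z$.

**Step 1: The rewiring.** An episode starts at the root. At a node labeled $(s,a)$, the first action is recorded as a bit. That transition and the next $n-1$ draw independent samples from $P_\theta(\cdot\mid s,a)$ and record them in the state. These rows are injective renamings of a row of $\phi$.

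One deterministic transition then applies the likelihood-ratio test between the rows given by the node's two edge labels. If the verdict equals the recorded bit, the episode moves to that child. Otherwise it enters an absorbing state with no reward. Leaves are absorbing and pay reward $1$ per step. All other rewards are zero.

**Step 2: Comparison with a lock.** Under $\theta_z$, consider an ideal process with two changes. Samples come from the edge labels on the path to $z$, and the verdict at level $i$ is always $z_i$. This process is a lock with password $z$.

Each real sample along the path can be coupled with its ideal counterpart, except with probability $\alpha\delta$. On ideal samples, the test errs with probability at most $(1-\delta/2)^n\le1/(16HK)$. So the coupling fails in any one episode with probability at most
$$H\alpha+\frac q{16HK}\le\frac1{8K}.$$

**Step 3: Regret.** The policy that enters the correct bits reaches a leaf within $H/2$ transitions with probability at least $7/8$. The optimal value is thus at least $7H/16$.

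For small $c_0$, the learner uses at most $q/m$ deployments. By Lemma 7 and the coupling, for uniform $z$ it earns any reward with probability at most $1/4$. Its average regret is at least $7HK/16-HK/4\ge HK/8$. ∎

**Proof of Theorem 3.** All instances have levels $1,\dots,q$, an absorbing goal $q+1$ with reward $1$, and an absorbing failure state $\dagger$. Other rewards are zero. Episodes start at level $1$. We write actions and password bits as $\pm1$, take $q\le H/2$, and set $p=2q/H$.

At level $i$, the process stays put with probability $1-p$. With probability $p$, it advances if the action equals $z_i$ and moves to $\dagger$ otherwise. This is a lock, in which the committed bit is the action taken when the process leaves the level.

The correct policy needs $q/p=H/2$ transitions on average, so its value is at least $H/2$. By Lemma 7, a learner with at most $q/m$ deployments has average regret at least $HK/2-HK/8$. It remains to realize this lock with a large $q$.

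**(a) Euclidean shift.** Let $n\le d-1$ be a power of two with $q\le n$. Let $\mathbf h_1,\dots,\mathbf h_q\in\{\pm1\}^n$ be rows of a Hadamard matrix. Index the coordinates by $0,\dots,d-1$.

Let $\phi_0$ be the kernel that stays at a level with probability $1-p$ and advances or fails with probability $p/2$ each. It keeps the two absorbing states fixed. For $1\le j\le n$, set
$$\phi_j(i+1\mid i,a)=a\,\mathbf h_{ij}/2,\qquad\phi_j(\dagger\mid i,a)=-a\,\mathbf h_{ij}/2 .$$
All other features vanish, so the normalization holds. Let
$$\theta^0=(1,0,\dots,0),\qquad\theta_z=\Big(1,\ \frac pn\sum_{i\le q}z_i\mathbf h_i,\ 0,\dots,0\Big),$$
and let $\Theta$ be the convex hull of the $\theta_z$, which contains $\theta^0$. Then $P_{\theta_z}(i+1\mid i,a)=p(1+az_i)/2$, as required. Also $\|\theta_z\|_2\le\sqrt2$ and
$$\|\theta_z-\theta^0\|_2=p\sqrt{q/n}=\frac{2q^{3/2}}{H\sqrt n}.$$
There are two useful choices.

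- Let $n\ge d/2$ be the largest power of two below $d$, and let $q=\lfloor\frac12\min\{H,d,(H\sqrt d\,\Delta)^{2/3}\}\rfloor$. Then $\|\theta_z-\theta^0\|_2\le\Delta$, and $W$ may be arbitrary.
- If $k\ge1$, let $n$ be the largest power of two that is at most $k$, and let $q=\lfloor\frac12\min\{H,k\}\rfloor$. Let $W$ be spanned by coordinates $1,\dots,k$. Then $\theta_z-\theta^0\in W$.

The choice with the larger $q$ proves (a).

**(b) Ensembles.** Let $q=\lfloor\min\{(d-1)/2,\sqrt{H\min\{\kappa,1\}/2}\}\rfloor$, so that $qp\le\min\{\kappa,1\}$. Model $0$ stays put everywhere. For $i\le q$ and $y=\pm1$, model $(i,y)$ stays put except at level $i$. There it advances under action $y$ and fails under action $-y$. Any remaining models are copies of model $0$ with weight zero.

Let $\theta_z$ put weight $p$ on each model $(i,z_i)$, and let $\theta^0$ put weight $p/2$ on each model $(i,y)$. Both put weight $1-qp$ on model $0$. Then $P_{\theta_z}$ is the lock above, and $\mathrm{KL}(\theta_z\|\theta^0)=qp\log2\le\kappa$. ∎

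## Appendix B: Useful Facts

These facts are known. We include short proofs for completeness.

**Fact 1 (Hellinger chain rule; Jayram 2009, Foster et al. 2024).** *Let $p,q$ be laws of a sequence of $n$ finite-valued variables. Let $D_t^2$ be the squared Hellinger distance between their conditional laws at step $t$, and let $A=\mathbb E_q\sum_tD_t^2$. Then $D^2(p,q)\le10A$. Consequently, $\mathbb E_pf\le2\mathbb E_qf+20A$ whenever $0\le f\le1$.*

*Proof.* Under $q$, let $Y_t$ be the square root of the likelihood ratio after $t$ steps. Then $\mathbb E[Y_t\mid\text{past}]=Y_{t-1}(1-D_t^2/2)$, and $Y_t^2$ is a supermartingale. Let $T$ be the first time that $Y_t>2$, or $n$ if there is none. Then $1-\mathbb EY_T\le A$, and so $\mathbb E(Y_T-1)^2\le2A$. Since $y\le2(y-1)^2$ for $y>2$,
$$\mathbb EY_n\ge\mathbb E[Y_T;Y_T\le2]\ge1-5A .$$
Now use $D^2(p,q)=2(1-\mathbb EY_n)$. The second claim follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. ∎

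**Fact 2 (Barycentric spanners; Awerbuch and Kleinberg 2008).** *Every $\theta\in C$ equals $\theta_0^C+\sum_it_iu_i^C$ with all $|t_i|\le1$. Hence $\|\theta-\theta'\|^2_{S_C^{-1}}\le4d$ for $\theta,\theta'\in C$.*

*Proof.* Replacing vertex $i$ by $\theta$ multiplies the volume of the simplex by $|t_i|$, and that volume was maximal. ∎

**Fact 3 (Optimal design; Kiefer and Wolfowitz 1960).** *For finitely many positive semidefinite $d\times d$ matrices $A_\pi$, some convex combination $A$ satisfies $\operatorname{tr}(A^{-1}A_\pi)\le d$ for all $\pi$. The inverse is taken on their joint range. In particular, $A_\pi\preceq dA$.*

*Proof.* Maximize $\log\det A$ on the joint range. The derivative toward each $A_\pi$ is nonpositive, which is the claimed inequality. ∎

**Fact 4 (Ridge identity; see Zhdanov and Kalnishkan 2013).** *With $\Phi_t$, $\vartheta_t$ and $X$ as in Section A.2, there are numbers $\gamma_t\ge1$ such that*
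$$\sum_{t\le T}\frac{(y_t-\langle x_t,\vartheta_{t-1}\rangle)^2}{\sigma^2\gamma_t}=\min\Phi_T,\qquad\prod_{t\le T}\gamma_t=\det\big(I+\sigma^{-2}X\Sigma_0X^\top\big).$$

*Proof.* Fix $X$. Consider the Gaussian model $\theta\sim N(\theta^0,\Sigma_0)$ and $y\mid\theta\sim N(X\theta,\sigma^2I)$. Given $y_1,\dots,y_{t-1}$, the variable $y_t$ has mean $\langle x_t,\vartheta_{t-1}\rangle$. Define $\sigma^2\gamma_t$ to be its conditional variance. The joint density of $y$ has exponent $-\frac12\min\Phi_T$ and covariance $\sigma^2I+X\Sigma_0X^\top$. Equating it with the product of the conditional densities gives both identities for every $y$. ∎
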